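\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\KL{\mathrm{KL}}
\def\emp{\mathrm{emp}}
\def\sech{\operatorname{sech}}
\def\diag{\operatorname{diag}}
\def\pf{\noindent\textit{Proof.} }
\def\epf{\hfill$\square$\medskip}

\begin{document}

\title{Asymptotically exact variational principle for planted restricted Boltzmann machines with binary synapses and sublinearly many hidden neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines with binary synapses can be trained by maximizing a mean-field objective, introduced by Huang as an approximate lower bound on the log-evidence. Factorized approximations can fail badly when data are scarce, so it is unclear why this one works. Here we analyze its global maximum as $N\to\infty$. The data are $\alpha N$ samples from a planted machine with $N$ visible neurons, any number $P=o(N)$ of hidden neurons, independent uniform $\pm1$ synapses and a known inverse temperature $\beta$. We show that the objective contains a hidden Onsager correction, and that changing one scalar function makes it exact for all $\alpha$ and $\beta$. The corrected maximum equals the log-evidence to leading order, and its maximizers attain the Bayes-optimal error. Above the threshold $\alpha\beta^4=1$ they match all but a vanishing fraction of the planted features one to one, with calibrated uncertainty. The original objective acquires the same properties as $\beta\to0$ at fixed $\alpha\beta^4$. At fixed $\beta$ its maximum is asymptotically an upper bound on the log-evidence, and in an interval below the threshold it reports spurious features. The results concern global optima, and make no claim about the convergence of gradient ascent.
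\end{abstract}

\maketitle

\textit{Introduction.}---
A learner with few examples should say what it believes about its synapses and how sure it is. The Bayesian posterior does both, but for a restricted Boltzmann machine (RBM) with binary synapses it is a spin glass with a second partition function nested inside. Huang~\cite{Huang} proposed to replace it by an optimization over the mean synaptic weights, in which the nested partition function becomes that of a dual RBM with random hidden fields (see also Ref.~\cite{Meng}). His simulations recovered planted features. They also showed permutation symmetry breaking and a learning threshold independent of the number of hidden neurons, as the replica method predicts for a finite hidden layer~\cite{Huang17,Hou,Theriault}. Rigorous work on RBM training in this regime has treated finitely many hidden neurons with real weights~\cite{Xu}.

This success needs an explanation. When the sample size is proportional to the input dimension, the evidence lower bound of a factorized distribution can prefer features that do not exist~\cite{GJM}. The known remedy is the reaction term of Thouless, Anderson and Palmer (TAP)~\cite{TAP}. For one planted binary vector in a symmetric Gaussian matrix, Fan, Mei and Montanari~\cite{FMM} proved that the global TAP optimum is Bayes-optimal at large signal strength. Celentano, Fan and Mei~\cite{CFM} found a Bayes-optimal local optimum at every strength above the threshold. TAP variational formulas are also known for mixed spin glasses~\cite{CPS} and spherical linear regression~\cite{YuLiu}. All of these concern a single vector of parameters. The log-evidence of Gaussian spiked matrices is known at finite rank~\cite{Miolane}, and at slowly growing rank in the symmetric case~\cite{BKR}.

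Here we show that the random fields of the dual RBM supply the reaction term to leading order in $\beta$, and we identify the remainder. Removing it gives a variational principle whose global maximum is asymptotically exact for planted machines with independent synapses. This holds at every fixed temperature and data density, and for any sublinear number of hidden neurons.

\textit{Model.}---
The planted machine has synapses $\xi\in\{\pm1\}^{N\times P}$, drawn independently and uniformly. Its columns $\xi^\mu$ are the features. The learner sees $M$ independent samples $\sigma^a\in\{\pm1\}^N$ from
\begin{equation}\label{model}
\Pr(\sigma|\xi)=\frac{2^{-N}}{Z(\xi)}\prod_{\mu=1}^P\cosh\Big(\frac{\beta\,\xi^\mu\cdot\sigma}{\sqrt N}\Big),
\end{equation}
and knows $\beta$ and $P$. We arrange the samples as the rows of a matrix $S$. Throughout,
\begin{equation}\label{regime}
N\to\infty,\qquad M/N\to\alpha,\qquad 1\le P=o(N),
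\end{equation}
with $\alpha,\beta>0$ fixed. We write $\Lambda=\alpha\beta^4$. The log-evidence, measured relative to uniform data, is $\cE=\ln[2^{NM}\Pr(S)]$. An estimator is a function of $S$, possibly randomized, with values in $[-1,1]^{N\times P}$.

Let $z$ be a standard Gaussian variable, and define
\begin{equation}
u(x,t)=\E\ln\cosh(x+\sqrt t z),\qquad \psi(t)=u(t,t)-\frac t2,\qquad \omega(t)=\E\tanh(t+\sqrt t z).
\end{equation}
Put $\rho(Q)=\alpha\beta^2\omega(\beta^2Q)$, and let $q$ be the largest solution of $q=\omega(\rho(q))$. It is positive exactly when $\Lambda>1$. Finally, set
\begin{equation}\label{Phi}
r=\rho(q),\qquad \Phi=\psi(r)+\alpha\psi(\beta^2q)-\frac{rq}{2}.
\end{equation}
The numbers $q$ and $\Phi$ are the replica-symmetric overlap and free entropy of a machine with one hidden neuron~\cite{Huang17}.

Features can be learned only up to order and sign. We therefore define
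\[
\mathrm{err}(\lambda,\xi)=\min_\Pi\frac{\|\lambda\Pi-\xi\|_F^2}{NP},
\]
where $\Pi$ runs over signed permutation matrices. A finer criterion also tests the reported uncertainty. Let $\emp(x)$ be the empirical distribution of the entries of $x$, and let $\cW$ be the quadratic Wasserstein distance. Define
\begin{equation}\label{dist}
d(m,x)=\min_\pm\cW\big(\emp(\pm x_im_i),\ \text{law of }\tanh(r+\sqrt rz)\big),\qquad
\mathrm{dist}(\lambda,\xi)=\min_{\pi}\frac1P\sum_\mu d(\lambda^\mu,\xi^{\pi(\mu)}),
\end{equation}
where $\pi$ runs over permutations. Then $\mathrm{err}\le1-q+4\,\mathrm{dist}$. The target law in Eq.~(\ref{dist}) is calibrated: under it, a weight of magnitude $t>0$ has the correct sign with probability $(1+t)/2$.

\textit{A variational principle.}---
Let $\lambda\in[-1,1]^{N\times P}$ be the means of a factorized distribution of synapses. Write
\[
G_\mu^a=\frac{\lambda^\mu\cdot\sigma^a}{\sqrt N},\qquad Q_\mu=\frac{|\lambda^\mu|^2}{N},\qquad v_\mu=\beta^2(1-Q_\mu),\qquad I(m)=\sum_\pm\frac{1\pm m}{2}\ln(1\pm m).
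\]
The objective of Ref.~\cite{Huang} with a uniform prior, shifted by $NM\ln2$ as $\cE$ is, reads
\begin{equation}\label{L}
\cL(\lambda)=\sum_{a,\mu}u(\beta G_\mu^a,v_\mu)
-M\,\E_z\ln\E_\sigma\prod_\mu\cosh\Big(\frac{\beta\lambda^\mu\cdot\sigma}{\sqrt N}+\sqrt{v_\mu}z_\mu\Big)
-\sum_{i,\mu}I(\lambda_{i\mu}).
\end{equation}
Here $\sigma$ is uniform and the $z_\mu$ are independent standard Gaussians. We treat the averages as exact. In Ref.~\cite{Huang} they are evaluated by Monte Carlo sampling and message passing.

The middle term uses the same $z_\mu$ for all configurations $\sigma$, although the fluctuation that $z_\mu$ represents depends on $\sigma$. This changes the objective by an extensive amount. For $P=1$, the true bound subtracts $M\beta^2/2+O(1)$, whereas Eq.~(\ref{L}) subtracts $M[\beta^2Q/2+u(0,v)]+O(1)$. The difference is
\begin{equation}\label{onsager}
M\Big[\frac v2-u(0,v)\Big]=\frac{N\Lambda}{4}(1-Q)^2\big(1+O(\beta^2)\big).
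\end{equation}
The leading term is the Onsager correction of a planted spin glass with signal-to-noise ratio $\Lambda$.

To complete the correction, define
\begin{equation}\label{phi}
\varphi(x,v)=\max_{|n|\le1}\Big[xn-\frac{vn^2}{2}-I(n)\Big],\qquad
\Delta(x,v)=u(x,v)-u(0,v)-\varphi(x,v).
\end{equation}
The corrected objective is
\begin{equation}\label{T}
\cT(\lambda)=\cL(\lambda)-\sum_{a,\mu}\Delta(\beta G_\mu^a,v_\mu).
\end{equation}
The dual RBM is unchanged. In the data term, the response of a hidden neuron to the input $x$ was $\E\tanh(x+\sqrt vz)$. It is now the solution of $n=\tanh(x-vn)$. For $P=1$, $\cT$ has the TAP form of rectangular rank-one estimation~\cite{LKZ}.

\textit{Results.}---
The corrected objective solves the Bayesian learning problem to leading order.

\begin{theorem}\label{t1}
In the planted model (\ref{model}) and the limit (\ref{regime}), the following hold for all $\alpha,\beta>0$.

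(a) Both $\max\cT/(NP)$ and $\cE/(NP)$ converge to $\Phi$ in probability.

(b) For every $\epsilon>0$ there is $\delta>0$ such that every estimator $\hat\lambda$ satisfies
\[
\Pr\big[\cT(\hat\lambda)\ge\max\cT-\delta NP\ \text{ and }\ \mathrm{dist}(\hat\lambda,\xi)>\epsilon\big]\to0 .
\]

(c) Every estimator satisfies $\liminf\E\,\mathrm{err}(\hat\lambda,\xi)\ge1-q$.
\end{theorem}

A maximizer of $\cT$ thus attains the smallest possible error $1-q$. The threshold $\Lambda=1$ and the whole learning curve are independent of $P$. For $\Lambda\le1$ the maximizer has $\|\hat\lambda\|_F^2=o(NP)$. For $\Lambda>1$ it breaks the permutation symmetry, and all but $o(P)$ of its columns follow distinct features. The decoded synapses $\mathrm{sgn}\,\hat\lambda_{i\mu}$ then have limiting overlap $\mathrm{erf}\sqrt{r/2}$ with the planted ones.

The second theorem describes the original objective. Let $\kappa=\E\sech^2(\beta z)$ and $K=\frac12[\beta^2+(1+\beta)\sqrt\Lambda]^2$.

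\begin{theorem}\label{t2}
Under the same assumptions, the following hold with probability tending to one.

(a) Uniformly in $\lambda$, $0\le\cL(\lambda)-\cT(\lambda)\le NP[K\beta^2+o(1)]$. Consequently
\[
\cE-o(NP)\le\max\cL\le\cE+NP[K\beta^2+o(1)].
\]

(b) For every $\Lambda,\epsilon>0$ there is $\beta_1>0$ with the following property. If $\beta\le\beta_1$ and $\alpha=\Lambda/\beta^4$, an estimator that maximizes $\cL$ has $\mathrm{dist}(\hat\lambda,\xi)\le\epsilon$.

(c) Suppose that $\Lambda\le1$ and $\beta^2\kappa(1+\sqrt\alpha)^2>1+\alpha\beta^2$. Then there is $c>0$ such that $\max\cL\ge\cE+cNP$, and every maximizer of $\cL$ has $\|\hat\lambda\|_F^2\ge cNP$. For every $\beta>0$ these conditions hold on an interval of $\alpha$ of positive length ending at $\beta^{-4}$.
\end{theorem}

Part (b) justifies the objective of Ref.~\cite{Huang} at high temperature. Part (c) shows that it is exact at no fixed temperature. At $\beta=1$, for example, $\kappa\approx0.606$ and the interval is approximately $0.14<\alpha\le1$. There the maximizer is far from zero, although by Theorem~\ref{t1}(c) no estimator does better than $\lambda=0$.

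The proofs are in the Supplemental Material. They avoid counting the critical points of the objective. For one hidden neuron and pure Gaussian noise as data, Slepian's inequality shows that the exponential of the maximized TAP objective has at most polynomial expectation. The maximum therefore behaves like the saving achieved by a code, and on planted data it cannot exceed the true log-likelihood ratio. An entropy inequality then shows that a neuron gains nothing by following a mixture of features. The dual partition function keeps different neurons from following the same feature. The first step is related to Guerra's one-step bound~\cite{Guerra} and to the use of Gaussian comparison in universal coding~\cite{Mourtada}. The second is Barron's no-hypercompression principle~\cite{Barron}.

\textit{Conclusion.}---
For independent planted features and $P=o(N)$, one variational parameter per synapse is enough to obtain the evidence, the optimal error and calibrated uncertainty. The dual RBM provides both the repulsion between hidden neurons and, at high temperature, the reaction term. Equation~(\ref{T}) provides the rest. We have not shown that gradient ascent, or any efficient algorithm, reaches the maximum. Correlated features and $P$ proportional to $N$ are also outside these theorems.

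\setcounter{equation}{0}
\appendix

\section*{Supplemental Material}

We write $M=\alpha N$ to simplify notation. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. The letter $\eta$ denotes an arbitrarily small constant, chosen after $\alpha$ and $\beta$. A bounded subset of $\R^P$ has a net of $e^{o(N)}$ points at any fixed accuracy, so union bounds over such nets preserve overwhelming probability. The operator norm is $\|A\|$, and $\|A\|_\square=\max n^\top Am$ over vectors with entries in $[-1,1]$. The Gaussian, Talagrand and Marton concentration inequalities can be found in Ref.~\cite{Ledoux}.

\section{Scalar functions and decomposition of the objective}

We use the known identities $\psi'=\omega/2$, $\omega(t)=\E\tanh^2(t+\sqrt tz)$ and $\omega'(t)=\E\sech^4(t+\sqrt tz)$, and the strict concavity of $\omega$~\cite{Guo,DAM}. The map $\Theta=\omega\circ\rho$ is therefore increasing and strictly concave, with $\Theta(0)=0$ and $\Theta'(0)=\Lambda$. Its only fixed points are $0$ and $q$, and $\Theta'(q)<1$ when $\Lambda>1$. Also, $q$ is continuous in $\alpha$.

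Since $I''\ge1$ and $I$ is the Legendre transform of $\ln\cosh$,
\begin{equation}\label{young}
ym-I(m)\le\ln\cosh y-\tfrac12(m-\tanh y)^2 .
\end{equation}
Gaussian convolution preserves the property of being even and decreasing in $|y|$. Hence $\partial_y^2u(y,t)$ strictly decreases in $|y|$, and $u(y,t)$ is strictly concave in $y^2$. Its tangent at $y^2=t^2$ gives, for $t>0$,
\begin{equation}\label{tangent}
u(y,t)=\psi(t)+\frac t2+(y^2-t^2)\frac{\omega(t)}{2t}-U_t(y).
\end{equation}
Here $U_t\ge0$ vanishes only at $y=\pm t$ and grows quadratically.

For a centered law $\pi$ of unit variance, let $\psi_\pi(t)=\KL(\sqrt tX+z\,\|\,z)$ with $X\sim\pi$. For a uniform sign this is $\psi$. Let $X\in\R^N$ and $\hat X\in\R^M$ have independent entries with laws $\pi$ and $\hat\pi$. Let $\Gamma$ be an independent $M\times N$ standard Gaussian matrix. Theorem 1 of Miolane~\cite{Miolane} states that
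\begin{equation}\label{miolane}
\frac1N\KL\Big(\frac{\beta\hat XX^\top}{\sqrt N}+\Gamma\,\Big\|\,\Gamma\Big)\to
\Phi(\pi,\hat\pi)=\sup_{0\le Q\le1}\ \inf_{s\ge0}\Big[\psi_\pi(s)+\alpha\psi_{\hat\pi}(\beta^2Q)-\frac{sQ}{2}\Big].
\end{equation}
For uniform signs, the derivative of the infimum in $Q$ is $[\rho(Q)-\omega^{-1}(Q)]/2$, which has the sign of $\Theta(Q)-Q$. The supremum is thus attained at $q$ and equals $\Phi$. It follows that $\Phi>0$ exactly when $\Lambda>1$, and that
\begin{equation}\label{increment}
\Phi(\alpha+\delta)-\Phi(\alpha)\le\delta\,\psi\big(\beta^2q(\alpha+\delta)\big).
\end{equation}

For a unit vector $a$, let $\pi_a$ be the law of $a\cdot h$ with $h$ uniform on the cube. The entropy power inequality in Lieb's form~\cite{Lieb} says that the differential entropy of $\sum_\mu a_\mu Y_\mu$ is at least that of $Y_1$, for i.i.d.\ variables $Y_\mu$. Taking $Y_\mu=\sqrt th_\mu+z_\mu$ gives $\psi_{\pi_a}\le\psi$. Therefore
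\begin{equation}\label{epi}
\Phi(\pi_a,\pi_b)\le\Phi\qquad\text{for all unit vectors }a,b.
\end{equation}

At fixed $\Lambda$, the function $\rho$ is $\Lambda$-Lipschitz and extends continuously to $\beta=0$ as $\rho(Q)=\Lambda Q$. So $q$, $r$ and $\Phi$ are continuous on any interval $0\le\beta\le\beta_0$. They are bounded away from zero there if $\Lambda>1$. We call a constant \emph{uniform} if it may depend on $\Lambda$ and $\beta_0$ but not on $\beta\le\beta_0$. Finally, the Gaussian Poincar\'e inequality gives $1-\kappa\le\beta^2\E\sech^4(\beta z)<\beta^2\kappa$, that is,
\begin{equation}\label{kappa}
\kappa>1/(1+\beta^2).
\end{equation}

\begin{lemma}\label{lDelta}
For $v\ge0$, $\ 0\le\Delta(x,v)\le\frac12v^2\min(x^2,\frac12)$.
\end{lemma}
\pf Let $n(x,s)$ be the maximizer in $\varphi(x,s)$. Put $p=1-n^2$ and $w=p/(1+sp)$. Then $\partial_s\varphi=-n^2/2$ and $\partial_x^2\varphi=\partial_xn=w$. Moreover $n^2+w=1-sk_s$, where $k_s=p^2/(1+sp)$. Differentiating $\E\varphi(x+\sqrt{v-s}\,z,s)$ in $s$ and integrating gives
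\[
\varphi(x,v)=u(x,v)-\frac v2+\frac12\int_0^vsA_s(x)\,ds,\qquad A_s(x)=\E k_s(x+\sqrt{v-s}\,z).
\]
Since $\varphi(0,v)=0$, we get $\Delta=\frac12\int_0^vs[A_s(0)-A_s(x)]\,ds$.

The function $k_s$ is even, decreases in $|x|$ and lies in $[0,1]$. Hence $0\le A_s(0)-A_s(x)\le1$. As a function of $p$, $k_s$ is convex with slope in $[0,2]$. Also $\partial_x^2p=-2w^2+4n^2w\,\partial_pw\ge-2$. Thus $\partial_x^2k_s\ge-4$, and $A_s(0)-A_s(x)\le2x^2$. \epf

We now separate the hidden neurons. For $m\in[-1,1]^N$ and $n\in[-1,1]^M$, write $Q=|m|^2/N$, $\hat Q=|n|^2/M$ and $s=\alpha\beta^2\hat Q$. Define
\begin{equation}\label{f}
f(m,n;Y)=\frac{\beta\,n^\top Ym}{\sqrt N}-\frac N2(\alpha\beta^2Q+s-sQ)-\sum_iI(m_i)-\sum_aI(n_a),\qquad F(m)=\max_nf(m,n;S).
\end{equation}
Write each hyperbolic cosine in the dual partition function as an average over a sign $h_\mu$, and average over $\sigma$. This gives the identity
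\begin{equation}\label{decomp}
\cT(\lambda)=\sum_\mu F(\lambda^\mu)-MR(\lambda),\qquad
R(\lambda)=\E_z\ln\E_{h|z}\prod_i\cosh\frac{\beta(\lambda h)_i}{\sqrt N}-\frac{\beta^2}{2}\sum_\mu Q_\mu .
\end{equation}
Given $z$, the signs $h_\mu$ are independent with means $t_\mu=\tanh(\sqrt{v_\mu}z_\mu)$. We also use
\[
Z_1(Y)=\E_{m,n}\exp\Big(\frac{\beta\,n^\top Ym}{\sqrt N}-\frac{M\beta^2}{2}\Big),
\]
where $m$ and $n$ are uniform sign vectors.

\section{Statistics of the planted machine}

A sample can be generated in two steps. First draw $h\in\{\pm1\}^P$ from $p_\xi(h)\propto e^{V(h)}$, where $V(h)=\sum_i\ln\cosh x_i$ and $x=\beta\xi h/\sqrt N$. Then draw independent $\sigma_i$ with means $\tanh x_i$. Let $H$ be the $M\times P$ matrix of these hidden activities.

\begin{lemma}\label{lplant}
There is a matrix $J$ of independent uniform signs, independent of $(\xi,H)$, such that for every $\eta>0$ the following hold w.o.p.

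(i) For all unit $a\in\R^P$, both $\emp(\xi a)$ and $\emp(Ha)$ are within $\cW$-distance $\eta$ of $\pi_a$. In particular $\|\xi\|\le(1+\eta)\sqrt N$ and $\|H\|\le(1+\eta)\sqrt M$.

(ii) The matrix $Y_J=J+\beta H\xi^\top/\sqrt N$ satisfies $\|S-Y_J\|_\square\le\eta N^{3/2}$.
\end{lemma}
\pf Fix a small $\epsilon>0$. W.o.p.,
\begin{equation}\label{good}
\|\xi^\top\xi/N-\mathrm{Id}\|\le\epsilon,\qquad \|\xi^\top\diag(\tanh^2x)\,\xi\|\le\epsilon N\quad\text{for all }h.
\end{equation}
The first bound is standard. It gives $\sum_i\tanh^2x_i\le k=\lceil2\beta^2P\rceil$. The vector $\tanh^2x$ is then a convex combination of indicators of sets of at most $k$ rows. There are $e^{o(N)}$ such sets, and each corresponding submatrix of $\xi$ has squared norm at most $\epsilon N$ w.o.p. This proves the second bound. We now condition on a $\xi$ satisfying (\ref{good}).

\emph{Weak interactions.} Let $\partial_\mu$ and $\nabla$ act on multilinear extensions of functions of $h$. For $\mu\ne\nu$, $\partial_\mu\partial_\nu V(h)$ is the average over $y,y'\in[-1,1]$ of
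\[
\frac{\beta^2}{N}\sum_i\xi_{i\mu}\xi_{i\nu}\sech^2\Big(x_i+\frac{\beta}{\sqrt N}\big[(y-h_\mu)\xi_{i\mu}+(y'-h_\nu)\xi_{i\nu}\big]\Big).
\]
By Taylor's formula this average equals
\[
\frac{\beta^2}{N}\big[\xi^\top\diag(\sech^2x)\,\xi\big]_{\mu\nu}-h_\mu e_\nu-h_\nu e_\mu+O(1/N),
\]
where $e=\beta^3N^{-3/2}\xi^\top(\sech^2)'(x)$ has norm $O(N^{-1/2})$. Deleting the diagonal of a matrix at most doubles its norm. Hence
\begin{equation}\label{hess}
\|\nabla^2V\|\le C\epsilon\quad\text{on the whole cube.}
\end{equation}

We use a theorem of Anari, Jain, Koehler, Pham and Vuong~\cite{AJKPV}. If $\|\nabla^2V\|$ is below an absolute constant on the cube, then Glauber dynamics for $e^V$ has relaxation time at most an absolute constant times $P$. In particular $\mathrm{Var}\,g\le C\,\E|\nabla g|^2$ for all $g$. The Hessian is unchanged by linear terms, so this also holds for every tilted measure proportional to $e^{V+w\cdot h}$, whose expectation we write $\E_w$.

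All tilts thus have bounded covariance. Since $p_\xi$ is even, it follows that $\E e^{w\cdot h}\le e^{C|w|^2}$. The Poincar\'e inequality also implies exponential concentration~\cite{Ledoux}:
\begin{equation}\label{expc}
\E\exp\big(|g|/(C\ell)\big)\le C\qquad\text{if $g$ is odd and }|\nabla g|\le\ell\text{ everywhere.}
\end{equation}

\emph{Proof of (i).} Let $\tau_\mu=\tanh\partial_\mu V$, which is odd in $h$. We have
\[
\partial_\nu\tau_\mu=(1-\tau_\mu^2)\,\partial_\mu\partial_\nu V+O\big((\partial_\mu\partial_\nu V)^2\big).
\]
The error matrix has absolute row and column sums $O(\epsilon^2)$. Hence $|\nabla(b\cdot\tau)|\le C\epsilon|b|$ for any vector $b$, and the variance of $b\cdot\tau$ under any tilt is at most $C\epsilon^2|b|^2$. Integrating its covariance with $w\cdot h$ along the segment from $0$ to $w$ gives $|\E_w\,b\cdot\tau|\le C\epsilon|b||w|$. For $w$ in a fixed ball,
\[
\E_wh_\mu=\E_w\tanh(w_\mu+\partial_\mu V)=\tanh w_\mu+\sech^2(w_\mu)\,\E_w\tau_\mu+O\big(|w_\mu|\,\E_w\tau_\mu^2\big).
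\]
Therefore $w\cdot(\E_wh-\tanh w)=O(\epsilon|w|^2)$. Integrating along the segment again,
\[
\ln\E e^{w\cdot h}=\sum_\mu\ln\cosh w_\mu+O(\epsilon).
\]

Uniformly sub-Gaussian laws form a relatively compact set for $\cW$, and they are determined by their Laplace transforms. So the law of $a\cdot h$ is within $\eta/3$ of $\pi_a$ for all unit $a$, once $\epsilon$ is small. For fixed $a$, $\emp(Ha)$ is within $\eta/3$ of that law w.o.p. To see this, apply the Dvoretzky--Kiefer--Wolfowitz inequality on a large interval, and Bernstein's inequality to the second moment outside it. The rows of $H$ are independent and sub-Gaussian, so $\|H\|\le C\sqrt N$ w.o.p., and a net extends the bound to all $a$. The last steps apply directly to $\xi$, before conditioning.

\emph{Proof of (ii).} For $m\in\{\pm1\}^N$, the function $g(h)=m\cdot(x-\tanh x)/\sqrt N$ is odd. By Taylor's formula and (\ref{good}),
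\[
|\nabla g|\le\frac\beta N|\xi^\top\diag(\tanh^2x)\,m|+C\sqrt{P/N}\le C\sqrt\epsilon .
\]
By (\ref{expc}), $\sum_a|g(h^a)|\le C'\sqrt\epsilon N$ except with probability $e^{-2N}$. Put $X=\beta H\xi^\top/\sqrt N$. A union bound over $m$ gives $\|X-\tanh X\|_\square\le C'\sqrt\epsilon N^{3/2}$, with $\tanh$ applied entrywise.

Take independent $\theta_{ai}$ uniform on $[-1,1]$. Set $S_{ai}=\mathrm{sgn}(\theta_{ai}+\tanh X_{ai})$ and $J_{ai}=\mathrm{sgn}\,\theta_{ai}$. Given $(\xi,H)$, the entries of $S-J-\tanh X$ are independent, centered and bounded. Their total variance is at most $2\sum|X_{ai}|=O(N^2\sqrt{P/N})=o(N^2)$. Bernstein's inequality and a union bound over $2^{N+M}$ pairs of sign vectors finish the proof. \epf

\section{Global bound for one hidden neuron}

\begin{lemma}\label{lone}
(i) For every $\eta>0$, w.o.p.\ both $\max_mF(m)$ and $\ln Z_1(S)$ are at most $N(\Phi+\eta)$.

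(ii) For every $\epsilon>0$ there is a uniform $\delta_1>0$ such that, w.o.p., every $m$ with $F(m)\ge N(\Phi-\delta_1)$ satisfies $\min_\nu d(m,\xi^\nu)\le\epsilon$.
\end{lemma}
\pf \emph{Step 1: Gaussian noise.} Condition on $(\xi,H)$ satisfying Lemma~\ref{lplant}(i). Each claim bounds either $\ln Z_1$ or the supremum of $f$ over a set determined by $\xi$. By Lemma~\ref{lplant}(ii), replacing $S$ by $Y_J$ changes these quantities by at most $\beta\eta N$.

We may then replace $J$ by $\Gamma$. Indeed, round $(m,n)$ to mesh $\eta$ in the noise term. Replace the maximum over the resulting $e^{O(N)}$ cells by a log-sum-exp at a large constant inverse temperature. These operations change the expectation by $O(\eta N)$. Third derivatives in a noise entry are now $O(N^{-3/2})$, so Lindeberg's replacement~\cite{Chatterjee} costs $O(\sqrt N)$. The original quantities are convex and $\beta\sqrt M$-Lipschitz in the noise, so for both noises they are within $\eta N$ of their means w.o.p.

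We therefore work with $Y=\Gamma+\beta H\xi^\top/\sqrt N$, and prove (ii) with $2\delta_1$ in place of $\delta_1$. We also restrict the entries of $m$ and $n$ to multiples of $1/N$. This changes $f$ by $O(\ln N)$ w.o.p., and leaves polynomially many values of $(Q,\hat Q)$.

\emph{Step 2: pure noise.} Define
\[
D(m,n)=\frac19\Big[(Q-\omega(s))^2+\frac{(s-\rho(Q))^2}{\Lambda}\Big].
\]
We claim that
\begin{equation}\label{kraft}
\E\exp\max_{m,n}\big[f(m,n;\Gamma)+ND(m,n)\big]\le N^C .
\end{equation}
Fix $Q$ and $\hat Q$. Let $z_0$, $g\in\R^N$ and $\hat g\in\R^M$ be independent standard Gaussians. As in Ref.~\cite{Gordon}, compare the processes
\begin{equation}\label{slepian}
\frac{\beta\,n^\top\Gamma m}{\sqrt N}+\sqrt{NsQ}\,z_0\qquad\text{and}\qquad\sqrt s\,g\cdot m+\beta\sqrt Q\,\hat g\cdot n .
\end{equation}
Their variances agree. The first covariance exceeds the second by
\[
\frac{\beta^2}{N}\big(|m|^2-m\cdot m'\big)\big(|n|^2-n\cdot n'\big)\ge0 .
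\]
By Slepian's inequality, the maximum of the first process is stochastically smaller. This remains true on any subset of pairs, and after adding any deterministic function.

By (\ref{young}), for any real $k$,
\[
ym-I(m)-\frac{km^2}{2}\le\ln\cosh y-\frac k2\tanh^2y+\frac{k^2}{2}.
\]
Under the weight $e^{-s/2}\cosh(\sqrt sz)$, the variable $\tanh^2(\sqrt sz)\in[0,1]$ has mean $\omega(s)$. Hoeffding's lemma then gives
\[
\frac1N\ln\E\exp\max_{|m|^2=NQ}\Big[\sqrt s\,g\cdot m-\sum_iI(m_i)\Big]
\le\frac s2+\min_k\Big[\frac k2(Q-\omega(s))+\frac{17k^2}{32}\Big]\le\frac s2-\frac{(Q-\omega(s))^2}{9}.
\]
The same bound holds for $n$, with $(N,Q,s)$ replaced by $(M,\hat Q,\beta^2Q)$. Note that $\alpha(\hat Q-\omega(\beta^2Q))^2=(s-\rho(Q))^2/\Lambda$. The variable $z_0$ contributes a factor $e^{NsQ/2}$ to the first process. The three exponents $Ns/2$, $N\alpha\beta^2Q/2$ and $-NsQ/2$ cancel the second term of (\ref{f}) exactly. Thus the expectation in (\ref{kraft}), restricted to fixed $(Q,\hat Q)$, is at most one. Summing over $(Q,\hat Q)$ proves the claim.

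\emph{Step 3: planted data.} Let $\Psi$ be either $\max(f+ND)$ or $\ln Z_1$, as a function of the data matrix. In both cases $\Psi$ is $\beta\sqrt M$-Lipschitz, is invariant under permutations of rows and columns, and satisfies $\E e^{\Psi(\Gamma)}\le N^C$.

One neuron sees only one direction of the signal. Indeed, if $a$ is the unit vector along $\xi^\top m$, then $n^\top H\xi^\top m=(n\cdot Ha)(m\cdot\xi a)$. Letting $a$ run over an $\eta$-net of the sphere, we obtain
\[
\Psi(Y)\le\max_a\Psi(Y_a)+C\eta N+o(N),\qquad Y_a=\Gamma+\frac{\beta(Ha)(\xi a)^\top}{\sqrt N}.
\]
Cover the family of all laws $\pi_a$, in all dimensions, by finitely many $\cW$-balls of radius $\eta$ centered in the family. Let $\pi$ be a center close to $\pi_a$, and let $X,\hat X$ have independent entries with law $\pi$. After permuting coordinates, these vectors are within $C\eta\sqrt N$ of $\xi a$ and $Ha$ in mean square. Hence
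\[
\E\Psi(Y_a)\le\E\Psi\Big(\Gamma+\frac{\beta\hat XX^\top}{\sqrt N}\Big)+C\eta N\le N\Phi(\pi,\pi)+C\eta N+o(N).
\]
The last step uses (\ref{miolane}) and the entropy inequality $\E_{\nu_1}\Psi\le\KL(\nu_1\|\nu_0)+\ln\E_{\nu_0}e^\Psi$. Now apply (\ref{epi}), Gaussian concentration and a union bound over the net. After renaming $\eta$, we have $\Psi(Y)\le N(\Phi+\eta)$ w.o.p. This proves (i).

\emph{Step 4: location of the maximum.} If $f\ge N(\Phi-2\delta_1)$, Step 3 gives $D\le3\delta_1$. Then $|s-\rho(Q)|$ and $|Q-\Theta(Q)|$ are at most a uniform constant times $\sqrt{\delta_1}$. By compactness, $(Q,s)$ lies within $\epsilon_1$ of $(0,0)$ or of $(q,r)$, where $\epsilon_1\to0$ with $\delta_1$, uniformly in $\beta\le\beta_0$. If $\Lambda\le1$, then $d(m,\xi^\nu)=\sqrt Q$ and we are done.

Let $\Lambda>1$, and fix one such value of $(Q,\hat Q)$. We may assume $Q>0$, since $f\le0$ at $m=0$. Apply the comparison (\ref{slepian}) on the set where $\min_\nu d(m,\xi^\nu)>\epsilon$. Since $z_0\ge0$ with probability $1/2$, it suffices to bound w.o.p.\ the function $\tilde f$ obtained from $f$ by substituting the second process for its noise term.

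Put $\zeta=\xi^\top m/N$, so that $|\zeta|^2\le2Q$. The terms of $\tilde f$ that contain $n$ sum to at most $\sum_a\ln\cosh(\beta^2(H\zeta)_a+\beta\sqrt Q\hat g_a)$. By Gaussian concentration and a net, this is within $\eta N$ of its mean over $\hat g$, for all $\zeta$ at once. Using (\ref{tangent}) with $t=\beta^2Q$ and the bound on $\|H\|$, we find
\begin{equation}\label{ftilde}
\frac{\tilde f}{N}\le\alpha\psi(\beta^2Q)+\frac{|\zeta|^2\rho(Q)}{2Q}+\frac{Q(s-\rho(Q))}{2}-\frac s2+\frac1N\sum_i\big[\sqrt s\,g_im_i-I(m_i)\big]+O(\eta).
\end{equation}
Near $(0,0)$ this is at most $C_1\epsilon_1+O(\eta)$ with $C_1$ uniform. Here we use $\psi(t)\le t^2/4$, $\rho(Q)\le\Lambda Q$ and $|g|\le2\sqrt N$.

Near $(q,r)$, replacing $(Q,s)$ by $(q,r)$ in (\ref{ftilde}) costs at most $C_1\epsilon_1$. Put $w=r\zeta/q$ and $y=\xi w+\sqrt rg$. Then
\[
\frac{r|\zeta|^2}{2q}=\frac{m\cdot\xi w}{N}-\frac{q|w|^2}{2r}.
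\]
Apply (\ref{young}), replace $\sum_i\ln\cosh y_i$ by its mean over $g$ as before, and use (\ref{tangent}) with $t=r$. The result is
\begin{equation}\label{gap}
\frac{\tilde f}{N}\le\Phi+C_1\epsilon_1+O(\eta)-\frac1N\sum_iU_r\big((\xi w)_i\big)-\frac{|m-\tanh y|^2}{2N}.
\end{equation}

Suppose that both subtracted terms are small. Then the numbers $|(\xi w)_i|$ are close to $r$ in mean square. By Lemma~\ref{lplant}(i), $|w|$ is close to $r$, and $|X|$ is close to $1$ for $X\sim\pi_a$ with $a=w/|w|$. These laws have uniformly bounded moments, and $\mathrm{Var}\,X^2=2(1-\sum_\nu a_\nu^4)$. So $a$ is close to a signed coordinate vector. It follows that $m$ is close in mean square to $\tanh(\pm r\xi^\nu+\sqrt rg)$ for some $\nu$ and some sign. W.o.p.\ each of these $2P$ vectors is within $d$-distance $\eta$ of its own $\xi^\nu$. This contradicts $\min_\nu d(m,\xi^\nu)>\epsilon$.

The two terms therefore sum to at least some $\epsilon_2>0$. This constant is uniform, because $r$ stays in a compact subset of $(0,\infty)$. Choose $\delta_1$ so that $C_1\epsilon_1+3\delta_1<\min(\epsilon_2,\Phi)$ for all $\beta\le\beta_0$. Then $\tilde f<N(\Phi-2\delta_1)$ in both cases, and a union bound over $(Q,\hat Q)$ proves (ii). \epf

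\section{Interaction between hidden neurons and a trial point}

\begin{lemma}\label{lR}
(i) Suppose that $\lambda$ has $k\ge0$ disjoint pairs of columns with $|\lambda^\mu\cdot\lambda^\nu|\ge q_0N$, where $q_0>0$. Then $MR(\lambda)\ge c_0kN-\Lambda P^2$, for a uniform constant $c_0=c_0(q_0)>0$.

(ii) Suppose that the columns of $\lambda$ are independent random vectors with $\E e^{w\cdot\lambda^\mu}\le e^{C|w|^2}$ for all $w$. Then $R(\lambda)\le\eta P$ w.o.p., for every $\eta>0$.
\end{lemma}
\pf (i) We use the Gibbs variational principle in (\ref{decomp}). Put $t=\min(\beta^2q_0/2,1/4)$. For each of the $k$ pairs, multiply the law of $h$ given $z$ by
\[
1+t\,\mathrm{sgn}(\lambda^\mu\cdot\lambda^\nu)(h_\mu-t_\mu)(h_\nu-t_\nu).
\]
This defines a probability law. Let $\kappa_\mu=\E(1-t_\mu^2)\ge\kappa$. Averaged over $z$, each pair costs relative entropy at most $t^2\kappa_\mu\kappa_\nu$. It acquires a correlation $\E h_\mu h_\nu$ of size $t\kappa_\mu\kappa_\nu$, with the sign of $\lambda^\mu\cdot\lambda^\nu$.

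After this average, the pairs and the unpaired signs are independent and symmetric. Hence $\E(\lambda h)_i^4\le12P^2$. From $\ln\cosh x\ge x^2/2-x^4/12$ we get
\[
R\ge k\kappa^2(\beta^2q_0t-t^2)-\beta^4P^2/N .
\]
Multiply by $M$ and use (\ref{kappa}). We may take $c_0=\Lambda q_0\min\big(q_0/2,1/(4\beta_0^2)\big)/[2(1+\beta_0^2)^2]$.

(ii) For a sign vector $h$ and a set $A$ of columns, put $y_A=\sum_{\mu\in A}h_\mu\lambda^\mu$. Condition on $y_A$ and take a union bound over the $4^P$ choices of $(h,A)$. W.o.p., $|y_A\cdot y_{A^c}|\le\eta\sqrt{NP}\,|y_A|$ for all of them. Let $B=\max_h|\lambda h|$, so that $|y_A|\le B$. Averaging over a uniform $A$ gives $|\lambda h|^2-\|\lambda\|_F^2=4\E_A\,y_A\cdot y_{A^c}$. Therefore
\[
B^2-\|\lambda\|_F^2\le4\eta\sqrt{NP}\,B .
\]
For $\eta\le1/4$ this implies $B\le2\sqrt{NP}$. Since $\ln\cosh x\le x^2/2$, we obtain $R\le\beta^2(B^2-\|\lambda\|_F^2)/(2N)\le4\beta^2\eta P$. \epf

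\begin{lemma}\label{ltrial}
For every $\eta>0$, $\ \max\cT\ge NP(\Phi-\eta)$ with probability tending to one.
\end{lemma}
\pf Since $\cT(0)=0$, we may assume $\Lambda>1$. Put $\hat r=\beta^2q$ and $\hat q=\omega(\hat r)$. We use an iteration of Bolthausen's type~\cite{Bolthausen}. It may depend on the planted variables, because we only need a good point to exist.

Let $x\in\{\pm1\}^N$ and $y\in\{\pm1\}^M$ be uniform, and let $g$ be standard Gaussian, all independent of each other and of $J$. Start from $m^0=\tanh(rx+\sqrt rg)$ and $n^{-1}=0$, and iterate
\begin{align*}
n^t&=\tanh(\hat ry+\hat b^t),&\hat b^t&=\beta Jm^t/\sqrt N-\beta^2(1-q)\,n^{t-1},\\
m^{t+1}&=\tanh(rx+b^t),&b^t&=\beta J^\top n^t/\sqrt N-\alpha\beta^2(1-\hat q)\,m^t .
\end{align*}
State evolution holds for rectangular matrices of independent signs and Lipschitz nonlinearities~\cite{WZF}. It says that the joint empirical laws of finitely many iterates converge, with their second moments. In the limit, the $\hat b^t$ are centered Gaussians independent of $y$, with covariances $\lim\beta^2m^t\cdot m^{t'}/N$. The $b^t$ are centered Gaussians independent of $(x,g)$, with covariances $\lim\beta^2n^t\cdot n^{t'}/N$. By induction their variances are $\hat r$ and $r$. The covariance matrices are nonsingular, also by induction, since nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent.

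Let $c_t=\lim m^t\cdot m^{t+1}/N$. Then $c_0=q^2$ and $c_{t+1}=C_r(\alpha\beta^2C_{\hat r}(\beta^2c_t))$. Here $C_r(c)=\E\tanh(r+z_1)\tanh(r+z_2)$, where $z_1,z_2$ are centered Gaussians of variance $r$ and covariance $c$. The Hermite expansion shows that $C_r$ is increasing and convex on $[0,r]$, with $C_r(r)=\omega(r)$ and $C_r'(r)=\omega'(r)$. Hence $0\le q-c_{t+1}\le\Theta'(q)(q-c_t)$. So $c_t\to q$, and the overlap of $n^t$ with $n^{t-1}$ tends to $\hat q$.

Let $N\to\infty$ and then $t\to\infty$. Gaussian integration by parts gives
\[
\frac{\beta\,n^\top Jm}{M\sqrt N}\to\hat r(1-\hat q)+\beta^2(1-q)\hat q,\qquad\frac{m\cdot x}{N}\to q,\qquad\frac1N\sum_iI(m_i)\to\frac r2-\psi(r).
\]
The last two limits have counterparts for $n$, with $(\hat q,\hat r)$ in place of $(q,r)$. Substitution in (\ref{f}) yields
\begin{equation}\label{value}
f\big(m,n;J+\beta yx^\top/\sqrt N\big)/N\to\Phi .
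\end{equation}

We run this iteration once for each feature. The function $V$ is even, so (\ref{hess}) bounds its oscillation, and hence $\KL(p_\xi\|\mathrm{uniform})$, by $C\epsilon P$. By Marton's inequality we can couple $H$ to a uniform sign matrix $\tilde H$, independent of $(\xi,J)$, with $\E\|H-\tilde H\|_F^2=o(MP)$. For column $\mu$ take $x=\xi^\mu$, $y=\tilde H^\mu$ and a fresh $g$.

The output $m$ is independent of the other features, so $\E\sum_{\nu\ne\mu}(m\cdot\xi^\nu)^2\le NP$. These features therefore contribute $O(\sqrt{NP})=o(N)$ to $f(m,n;Y_J)$. Replacing $\tilde H^\mu$ by $H^\mu$ costs $o(N)$ on average over $\mu$. On the event $\|Y_J\|\le C\sqrt N$, the function $f/N$ is bounded. Thus (\ref{value}) and Lemma~\ref{lplant}(ii) give $\sum_\mu F(\lambda^\mu)\ge NP(\Phi-\eta)$ with probability tending to one, for large $t$.

To control $R$, write $x$ and $y$ as the signs of standard Gaussian vectors. In the iteration, replace the sign by an odd Lipschitz function close to it. On the event $\|J\|\le C\sqrt N$ the iteration is Lipschitz in its inputs, so the loss in $f/N$ can be made arbitrarily small. Given $J$, the new columns are independent, and each is an odd Lipschitz function of a Gaussian vector. They satisfy the hypothesis of Lemma~\ref{lR}(ii), and (\ref{decomp}) completes the proof. \epf

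\section{The evidence and the best achievable error}

\begin{lemma}\label{lbayes}
(i) $\cE/(NP)\to\Phi$ in probability.

(ii) Fix $\epsilon>0$, and take any list of at most $N^3$ vectors in $[-1,1]^N$ computed from $S$, possibly with randomization. The probability that one of them has squared distance at most $(1-q-\epsilon)N$ from $\xi^\nu$ or $-\xi^\nu$ tends to zero, uniformly in $\nu$.
\end{lemma}
\pf \emph{Step 1: one hidden neuron.} Let $P=1$, with feature $x$ and hidden activities $y$. These are independent uniform sign vectors, and $\cE=\ln Z_1(S)+O(1)$. The information density between $(x,y)$ and $S$ is
\[
\iota=\frac{\beta\,y^\top Sx}{\sqrt N}-\frac{M\beta^2}{2}-\ln Z_1(S).
\]
By sign symmetry, the conditional laws of $\cE$ and $\iota$ do not depend on $(x,y)$. By Talagrand's inequality, both are sub-Gaussian about their means with variance proxy $CN$. Step 1 of Lemma~\ref{lone} and (\ref{miolane}) give $\E\,\cE=N\Phi+o(N)$. Hence, for $\theta>0$,
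\begin{equation}\label{renyi}
\theta^{-1}\ln\E e^{\theta\iota}\le\frac{M\beta^2}{2}-N\Phi+C\theta N+o(N).
\end{equation}

We claim that a single estimated vector $m$ is as close to $\pm x$ as in (ii) with probability at most $e^{-cN}$, where $c$ does not depend on the estimator. Put $q'=q+\epsilon$ and $w=\sqrt{q'N}\,m/|m|$, with $w=0$ if $m=0$. On the event in question, $|m|\ge q'\sqrt N/2$. So $w$ has bounded entries, and $|w\cdot x|\ge q'N$. For a fresh sample define
\[
g(\sigma)=\ln\cosh(\beta w\cdot\sigma/\sqrt N)-\beta^2q'/2 .
\]
Under uniform $\sigma$ we always have $\E e^g\le1$. Under the planted law, on the event in question, the central limit theorem gives $\E g\ge\psi(\beta^2q')-o(1)$, and $g$ has bounded variance.

Draw $\delta N$ fresh samples, and let $\cE'$ be the log-evidence of the enlarged data set. The variable $\exp(\cE+\sum g)$ has expectation at most one under uniform data. So $\exp(\cE+\sum g-\cE')$ has expectation at most one under planted data. Markov's inequality, the concentration above and (\ref{increment}) show that w.o.p.
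\[
\sum g\le\delta N\big[\psi(\beta^2q(\alpha+\delta))+\eta\big].
\]
Choose $\delta$ and $\eta$ so that the bracket is below $\psi(\beta^2q')$. Given the event in question, this bound fails with probability at least $1/2$. The claim follows.

\emph{Step 2: comparison of $P$ neurons with one.} Let primes denote deletion of neuron 1. Define a law $\cU$ for $(\xi,H,S)$ as follows. Draw $(\xi^1,H^1,S^1)$ from the model with one hidden neuron. Independently, draw $(\xi',H')$ from the model with $P-1$ hidden neurons. Put $b=\beta H'\xi'^\top/\sqrt N$. Independently for each entry, set $S_{ai}=\mathrm{sgn}\,b_{ai}$ with probability $|\tanh b_{ai}|$, and $S_{ai}=S^1_{ai}$ otherwise. If $\mathcal P$ is the true law, we claim that
\begin{equation}\label{close}
\KL(\mathcal P\|\cU)=o(N).
\end{equation}

Both laws make $\xi$ uniform. The event where (\ref{good}) fails is negligible, because the conditional divergences are polynomially bounded. For one row of $H$, the density ratio is proportional to $e^{A(h)}$, where $A=V_\xi(h)-V_{\xi'}(h')-\beta^2/2$. The part of $A$ that is odd in $h_1$ is $h_1\partial_1V$. The even part is $-\frac{\beta^2}{2N}\sum_i\tanh^2b_i+O(1/N)=O(P/N)$. By (\ref{hess}) and (\ref{expc}), the divergence for one row is
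\[
\E_{p_\xi}A+\ln\E_{p_\xi}e^{-A}\le C\epsilon+o(1).
\]
Here $\epsilon$ is the constant in (\ref{good}), which is arbitrarily small.

For one entry of $S$, write $t=\tanh b_{ai}$ and $\tau=\xi_i^1H_a^1\tanh(\beta/\sqrt N)$. The means under $\mathcal P$ and $\cU$ are
\[
t+\frac{(1-t^2)\tau}{1+t\tau}\qquad\text{and}\qquad t+(1-|t|)\tau .
\]
They differ by at most $C|\tau t|(1-|t|)$. The variance under $\cU$ is at least $(1-|t|)(1-|\tau|)$. The divergence for this entry is therefore at most $Cb_{ai}^2/N$. These terms sum to $O(P)$, which proves (\ref{close}).

\emph{Step 3: proof of (ii).} By symmetry take $\nu=1$. Under $\cU$, each vector in the list is a randomized function of $S^1$. By Step 1, the event in (ii) has $\cU$-probability at most $N^3e^{-cN}$. For any event $B$,
\[
\mathcal P(B)\le\frac{\KL(\mathcal P\|\cU)+\ln2}{\ln(1/\cU(B))},
\]
so its true probability tends to zero.

\emph{Step 4: proof of (i).} For every sign matrix $\xi$ we have $\ln Z(\xi)=\beta^2P/2+R(\xi)$. Lemma~\ref{lR}(i) with $k=0$ gives $\cE\le P\ln Z_1(S)+\Lambda P^2$. By Lemma~\ref{lone}(i), $\cE\le NP(\Phi+\eta)$ w.o.p. Since $\cE\le NM\ln2$ always, it remains to show $\E\,\cE\ge NP\Phi-o(NP)$.

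Writing $\mathrm{MI}$ for mutual information, we have
\[
\E\,\cE=M\,\E\sum_iI(\tanh x_i)-\mathrm{MI}(S;\xi,H).
\]
Now $I(\tanh x)=\int_0^xy\sech^2y\,dy\ge\frac12x^2(1-\tanh^2x)$. By (\ref{good}), the first term is at least $MP\beta^2/2-o(NP)$.

Let $\cU_0$ be the product of the $\cU$-marginals of $(\xi^1,H^1)$ and $(S,\xi',H')$. The first marginal is uniform. The chain rule for entropy, the fact that conditioning reduces entropy, and symmetry give
\[
\frac1P\mathrm{MI}(S;\xi,H)\le(N+M)\ln2-\mathrm{Ent}(\xi^1,H^1\,|\,S,\xi',H')\le\KL(\mathcal P\|\cU_0).
\]
By the entropy inequality,
\[
\KL(\mathcal P\|\cU_0)\le(1+\theta^{-1})\KL(\mathcal P\|\cU)+\theta^{-1}\ln\E_{\cU}(d\cU/d\cU_0)^\theta .
\]
The last term is a R\'enyi divergence. The laws $\cU$ and $\cU_0$ arise by applying one kernel to the joint law and to the product law of $(\xi^1,H^1)$ and $S^1$. By data processing, the term is bounded by (\ref{renyi}). Use (\ref{close}), and let $\theta\to0$ after $N\to\infty$. This gives $\mathrm{MI}(S;\xi,H)\le P[M\beta^2/2-N\Phi+o(N)]$, as required. \epf

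\section{Proofs of the theorems}

\noindent\textit{Proof of Theorem~\ref{t1}.}
Equation~(\ref{decomp}) and Lemmas~\ref{lone}(i) and \ref{lR}(i) give $\max\cT\le NP(\Phi+\eta)+\Lambda P^2$ w.o.p. Together with Lemmas~\ref{ltrial} and \ref{lbayes}(i), this proves (a). Part (c) follows by applying Lemma~\ref{lbayes}(ii) to the columns of $\hat\lambda$ and averaging over $\nu$.

For (b), fix a small $\epsilon'$, and let $\delta_1$ be the corresponding constant in Lemma~\ref{lone}(ii). If $\cT(\hat\lambda)\ge\max\cT-\delta NP$, then outside an event of vanishing probability
\begin{equation}\label{budget}
\sum_\mu\big[N(\Phi+\delta)-F(\hat\lambda^\mu)\big]+\big[MR(\hat\lambda)+\Lambda P^2\big]\le4\delta NP,
\end{equation}
and every bracket is nonnegative. All but $4\delta P/\delta_1$ columns can therefore be assigned to a feature within $d$-distance $\epsilon'$. If $\Lambda\le1$, then $d$ does not depend on the feature, and (b) follows.

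Let $\Lambda>1$, and take $\epsilon'$ small compared with $q^2$. We must show that few features receive several columns. After a choice of sign, a column $m$ assigned to $\xi^\nu$ has $|m|^2/N$ and $m\cdot\xi^\nu/N$ both equal to $q+O(\epsilon')$.

Call $\nu$ exceptional if some vector $(\hat\lambda^\mu\pm\hat\lambda^{\mu'})/2$ has squared distance at most $(1-q-\epsilon')N$ from $\pm\xi^\nu$. By Lemma~\ref{lbayes}(ii), the expected number of exceptional features is $o(P)$. If $m$ and $m'$ are assigned to the same nonexceptional feature, the parallelogram identity gives $|m-m'|^2=O(\epsilon'N)$. Hence $m\cdot m'\ge q^2N/2$.

Next take any $k_0=\lceil4/q^2\rceil$ columns assigned to one feature, exceptional or not. Projecting their sum on that feature shows that it has squared norm at least $3k_0^2q^2N/4$. So two of these columns have $m\cdot m'\ge q^2N/2$.

Remove disjoint pairs with this property for as long as possible. At most one column remains for each nonexceptional feature, and fewer than $k_0$ for each exceptional one. By Lemma~\ref{lR}(i) with $q_0=q^2/2$ and (\ref{budget}), at most $4\delta P/c_0$ pairs are removed. Since $d\le2$,
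\[
\mathrm{dist}(\hat\lambda,\xi)\le\epsilon'+\frac{8\delta}{\delta_1}+\frac{16\delta}{c_0}+o(1).
\]
Choosing $\epsilon'$ and then $\delta$ proves (b). The constant $\delta$ is uniform. \epf

\noindent\textit{Proof of Theorem~\ref{t2}.}
(a) The function $\min(x^2,\frac12)$ is Lipschitz. By Lemmas~\ref{lDelta} and \ref{lplant}(ii), every column satisfies
\[
0\le\sum_a\Delta(\beta G_\mu^a,v_\mu)\le\frac{\beta^6}{2}\|Y_J\|^2+O(\eta N).
\]
The Bai--Yin law for $\|J\|$ and Lemma~\ref{lplant}(i) give $\|Y_J\|\le[1+(1+\beta)\sqrt\alpha+o(1)]\sqrt N$. This proves the first claim. The second follows from Theorem~\ref{t1}(a).

(b) Take the uniform $\delta$ from Theorem~\ref{t1}(b), with $\beta_0=1$. Choose $\beta_1\le1$ so that $K\beta^2<\delta$ for all $\beta\le\beta_1$. By (a), a maximizer of $\cL$ maximizes $\cT$ to within $\delta NP$.

(c) Choose $c_1<(1+\sqrt\alpha)^2$ with $\beta^2\kappa c_1>1+\alpha\beta^2$. The matrix $Y_J$ differs from $J$ by a matrix of rank $o(N)$. By the Marchenko--Pastur law, there is $c_2>0$ such that $Y_J^\top Y_J/N$ has $k=\lfloor c_2N\rfloor$ eigenvalues above $c_1$, with probability tending to one. Condition on this event and on the bounds used in (a).

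Let the $\gamma^\mu$ be independent centered Gaussian vectors whose covariance is $N/k$ times the projector on these $k$ eigenvectors. Put $\lambda^\mu=\tanh(t\gamma^\mu)$ for a small $t>0$. The entries of $\gamma^\mu$ and of $Y_J\gamma^\mu/\sqrt N$ are Gaussian with bounded variances. The function $u(\cdot,v)$ is $1$-Lipschitz, and $u(x,v)-u(0,v)\ge\kappa x^2/2-Cx^4$ for $v\le\beta^2$. The calculation leading to (\ref{decomp}) gives
\begin{equation}\label{Ldecomp}
\cL(\lambda)=\sum_\mu\Big[\sum_a\big(u(\beta G_\mu^a,v_\mu)-u(0,v_\mu)\big)-\frac{M\beta^2Q_\mu}{2}-\sum_iI(\lambda_{i\mu})\Big]-MR(\lambda).
\end{equation}
Lemma~\ref{lR}(ii) and the bound $R\le\beta^2P^2/2$ give $\E_\gamma R\le o(P)$. Replacing $S$ by $Y_J$ and expanding in $t$, we obtain
\[
\frac{\E_\gamma\cL(\lambda)}{NP}\ge\frac{t^2}{2}\big(\beta^2\kappa c_1-\alpha\beta^2-1\big)-O(t^3)-O(\eta).
\]
This is positive for small $t$ and still smaller $\eta$. On the other hand $\cE=o(NP)$, because $\Lambda\le1$. This proves the lower bound on $\max\cL$.

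Equation~(\ref{Ldecomp}) and Lemma~\ref{lR}(i) also give $\cL(\lambda)\le C\sqrt{NP}\,\|\lambda\|_F+o(NP)$, uniformly in $\lambda$. Every maximizer therefore has $\|\hat\lambda\|_F^2\ge cNP$. Finally, at $\alpha=\beta^{-4}$ the strict inequality in (c) reduces to (\ref{kappa}), so it also holds for slightly smaller $\alpha$. \epf

\end{document}
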